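# The Parameter Count Decides the Identifiability of Low-Rank Matrix Completion for Cyclic and Dense Masks

Claude

*Autonomous unpublished manuscript*

## Abstract

Király and Tomioka gave necessary conditions and a sufficient condition for a set of entries to identify a generic $(m\times n)$-matrix of rank $r$, and showed that they agree for $r=1$ and $r=m-1$. We obtain an exact criterion in every rank for two classes of masks. The first consists of cyclic masks of arbitrary density, including all cyclic bands and all circulants of prime order. The second consists of all masks satisfying a sharp degree condition. In both classes, provided each column has $r$ observed entries, there are infinitely many completions, finitely many but at least two, or exactly one, according as the number of observations is less than, equal to, or greater than $r(m+n-r)$. As a consequence, we prove the conjecture of Bernstein, Blekherman and Sinn on the generic completion rank of circulant graphs.

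## 1. Introduction

Whether a generic low-rank matrix can be recovered from some of its entries depends only on their positions, the mask. This was shown in (Király & Tomioka, 2012), together with combinatorial conditions on the mask. It is necessary to observe (i) at least $r(m+n-r)$ entries, and (ii) at least $r$ in each row and column. It is sufficient that the mask be $r$-closable, meaning that the missing entries can be computed one at a time from $(r+1)$-minors. The authors raised the possibility that their necessary conditions characterize finite completability, and that one further entry gives uniqueness.

Later work on fixed masks is of three kinds. The first characterizes *finite* completability in extreme ranks, namely $r=2$ (Bernstein, 2017) and $r\ge m-3$ (Brakensiek et al., 2026).

The second gives sufficient conditions for *unique* completability. There are linear algebraic tests (Singer & Cucuringu, 2010; Király et al., 2015), and conditions based on deleting a vertex (Jackson et al., 2016; Garamvölgyi et al., 2025). The combinatorial condition of (Pimentel-Alarcón et al., 2016) requires $m-r$ entries beyond (i); see also (Tsakiris, 2020). Connectivity of order $r^3$ is also sufficient (Garamvölgyi et al., 2025), although (i) asks for at most $2r$ entries per row of a square matrix. The last paper notes that no characterization of uniqueness is known for any $r\geq2$.

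The third asks when counting gives the right dimension. (Bernstein et al., 2020) proved that it predicts the generic completion rank of certain cyclic bands, and conjectured this for all of them. For the related problem of graph rigidity, degree conditions are studied in (Krivelevich et al., 2024; Jordán et al., 2025; Haslegrave et al., 2026).

The contributions of this paper are:

- A necessary and sufficient condition for finite completability, and one for unique completability, in every rank, for cyclic masks and for dense masks (Theorem 2.3). The two conditions differ by exactly one entry.
- A proof of the conjecture of Bernstein, Blekherman and Sinn (Corollary 2.4).
- A sufficient condition for arbitrary masks that strictly extends $r$-closability (Proposition 2.12).

For an illustration, hide the diagonal of an $(n\times n)$-matrix of rank $n-3$. For $n=8$, we see one entry more than (i) requires. Every $(6\times6)$-submatrix has at least four missing entries, so the closure cannot start. Nevertheless, our theorem shows that the completion is unique. For $n=9$, (i) is an equality, and there are finitely many completions but more than one. For $n=10$, the completions form a curve.

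## 2. Theory of Matrix Completion by Counting

### 2.1. Identifiability - a Counting Problem

Throughout, $1\le r<\min(m,n)$, and $\mathcal M$ is the variety of complex $(m\times n)$-matrices of rank at most $r$. It is irreducible of dimension $r(m+n-r)$. *Generic* means outside a proper algebraic subset.

**Definition 2.1.** A *mask* is a set $E\subseteq[m]\times[n]$ of observed positions. Its complement is denoted by $F$, and its *masking* is the projection $\Omega:\mathcal M\to\mathbb C^E$. The *completions* of $A$ are the elements of $\Omega^{-1}(\Omega(A))$. We call $\Omega$ *generically finite*, or *generically injective*, if a generic $A$ has finitely many completions, or only one. Put $k=m-r$ and $\ell=n-r$. The *excess* of the mask is
$$e=|E|-r(m+n-r)=k\ell-|F|.$$

**Definition 2.2.** A mask is *cyclic* if its rows can be indexed by $\mathbb Z_m$ and its columns by $\mathbb Z_m\times[L]$ so that
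$$(i,(j,b))\in E\iff i-j\in D_b$$
for some $D_1,\dots,D_L\subseteq\mathbb Z_m$, where either $m$ is prime or every $D_b$ consists of cyclically consecutive residues.

A mask is *$r$-dense* if each column has at most $x$ missing entries and each row at most $y$, where
$$\frac{x}{m-r}+\frac{y}{n-r}\le1 .$$

For prime $m$ the sets $D_b$ are arbitrary. By Cauchy's theorem, the first class then contains every mask without full or empty columns whose symmetry group is transitive on the rows. The second class requires no symmetry or regularity.

**Theorem 2.3.** *Let a mask be cyclic or $r$-dense, with at least $r$ observed entries in each column. Let $A\in\mathcal M$ be generic.*

1. *If $e<0$, the completions of $A$ form a variety of dimension $-e$.*
2. *If $e=0$, then $A$ has finitely many completions, and at least two.*
3. *If $e>0$, then $A$ has exactly one completion.*

The assumption on the columns is necessary for finiteness by (ii). So in these classes, (i) and (ii) characterize generic finiteness, and the same conditions with (i) strict characterize generic injectivity. Real matrices are Zariski dense in $\mathcal M$, so part 3 also holds for almost all real matrices of rank $r$.

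The *generic completion rank* of a mask is the least $r$ for which $\Omega$ has dense image. The following statement for cyclic bands is Conjecture 1.5 of (Bernstein et al., 2020).

**Corollary 2.4.** *Let an $(n\times n)$-mask consist of $d$ cyclic diagonals, $1\le d<n$. If the diagonals are consecutive, or if $n$ is prime, its generic completion rank is $n-\lfloor\sqrt{n^2-nd}\rfloor$.*

*Proof.* This number is the least $r$ with $r(2n-r)\ge nd$, so no smaller rank has dense image. It satisfies $1\le r\le d$ and $e\le0$. By Theorem 2.3, the image has dimension $r(2n-r)+e=nd$. □

The proof of Theorem 2.3 occupies Sections 2.2 to 2.4. It starts from three infinitesimal tests. For $U\in\mathbb C^{m\times r}$ and $V\in\mathbb C^{n\times r}$ of rank $r$, define the spaces of *flexes* and *stresses*
$$\mathcal K(U,V)=\{Z=\dot UV^\top+U\dot V^\top: Z\text{ vanishes on }E\},$$
$$\mathcal S(U,V)=\{\omega\in\mathbb C^{m\times n}:\omega\text{ vanishes on }F,\ U^\top\omega=0,\ \omega V=0\}.$$
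They depend only on the column spans of $U$ and $V$. For invertible $M$, they are the kernel of the differential of $\Omega$ at $UMV^\top$ and the annihilator of its image, under $\langle\omega,Z\rangle=\sum\omega_{ij}Z_{ij}$. Hence
$$\dim\mathcal S(U,V)-\dim\mathcal K(U,V)=e.\tag{1}$$

Test (a) below is standard. Test (b) is a one-sided form of the stress test of (Singer & Cucuringu, 2010; Király et al., 2015), whose idea goes back to (Connelly, 2005).

**Lemma 2.5.**

(a) *The completions of a generic $A$ have dimension $\min_{U,V}\dim\mathcal K(U,V)$.*

(b) *Suppose each column has at least $r$ observed entries. If for some $(U,V)$ we have $\mathcal K=0$ and $\mathcal S$ contains a matrix of rank $m-r$, then $\Omega$ is generically injective.*

(c) *Suppose $e=0$. If for some $(U,V)$ we have $\mathcal S=\mathbb C\omega$, and a nonzero flex $Z=\dot UV^\top+U\dot V^\top$ satisfies $\dot U^\top\omega\dot V\ne0$, then $\Omega$ is not generically injective.*

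*Proof.* (a) In characteristic zero, the dimension of the image is the maximal rank of the differential.

(b) On the open set where $\mathcal K=0$, the spaces $\mathcal S$ form a vector bundle by (1). So the hypothesis holds for generic $(U,V)$. Let $Y$ be the closure of the image of $\varphi(U,V)=\Omega(UV^\top)$. By generic smoothness (Hartshorne, 1977, III.10.7), the differential of $\varphi$ maps onto the tangent space of $Y$ at *every* point of a generic fiber.

Let $U'V'^\top$ be a completion of a generic $UV^\top$, and let $\omega\in\mathcal S(U,V)$ have rank $m-r$. Then $\omega$ also annihilates the image of $d\varphi$ at $(U',V')$, so $U'^\top\omega=0$. Thus the columns of $U'V'^\top$ lie in the span of $U$. Any $r$ rows of $U$ are independent, so each column is determined by its observed entries.

(c) Choose an invertible $M$ with $\langle\omega,\dot UM^{-1}\dot V^\top\rangle\ne0$, and consider the curve
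$$A(t)=(U+t\dot UM^{-1})M(V^\top+tM^{-1}\dot V^\top)=UMV^\top+tZ+t^2\dot UM^{-1}\dot V^\top$$
in $\mathcal M$. At $A(0)$, the masking is a map of corank one between manifolds of equal dimension. In suitable local coordinates it is $(z',z)\mapsto(z',g(z',z))$, where $g=\langle\omega,\cdot\rangle$ and the $z$-axis is tangent to $Z$.

We have $dg(0)=0$, and the curve shows that the Hessian of $g$ is nonzero on $Z$. So $g(0,z)$ has a zero of order exactly two. By Rouché's theorem, every nearby regular value has two preimages. □

### 2.2. Cyclic Masks - a Fourier Problem

We evaluate the tests at matrices that share the symmetry of the mask. Splitting the stress equations by characters is familiar in rigidity theory (Kangwai & Guest, 2000). Here the point is to choose the characters so that the equations are spread evenly over the frequencies.

Let $\zeta$ be a primitive $m$-th root of unity and $\chi_s=(\zeta^{si})_{i\in\mathbb Z_m}$. For $w=(w_b)\in\bigoplus_b\mathbb C^{D_b}$, define $\hat w(s)\in\mathbb C^L$ by
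$$\hat w_b(s)=\sum_{d\in D_b}w_b(d)\zeta^{sd}.$$
We use only the following property.

$(\ast)$ For each $b$, any $|D_b|$ of the functionals $w_b\mapsto\hat w_b(s)$, $s\in\mathbb Z_m$, are linearly independent.

For consecutive residues, this is a Vandermonde determinant. For prime $m$, it follows from Chebotarëv's theorem that every square submatrix of $(\zeta^{sd})_{s,d}$ is invertible; see (Tao, 2005).

Put $N_b=|D_b|-r\ge0$, $N=\sum_bN_b$ and $S=\{0,\dots,r-1\}$. By $(\ast)$, the space
$$W=\{w:\hat w(s)=0\text{ for all }s\in S\}$$
has dimension $N$. Below, a dot denotes the standard bilinear form on $\mathbb C^L$.

**Lemma 2.6.** *Let $h\le N$, and let $s_1,\dots,s_h\notin S$ be distinct. For generic $g_1,\dots,g_h\in\mathbb C^L$, the functionals $\hat w(s_a)\cdot g_a$ are independent on $W$. If at least two $N_b$ are positive, this remains true when one value occurs twice among the $s_a$.*

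*Proof.* It suffices to give one choice. Take unit vectors, using the $b$-th at most $N_b$ times, and using different ones for the two occurrences of a repeated value. Now apply $(\ast)$ in each block. □

**Proposition 2.7.** *Theorem 2.3 holds for cyclic masks.*

*Proof.* Let $T\subseteq\mathbb Z_m$ have $r$ elements, and choose generic $\gamma_u\in\mathbb C^L$ for $u\in T$. Let $U$ have the columns $\chi_s$, $s\in S$, and let $V$ have the columns $\chi_u\otimes\gamma_u$, $u\in T$.

Every matrix supported on $E$ is uniquely of the form
$$\omega(i,(j,b))=\sum_{c\in\mathbb Z_m}\zeta^{-cj}w^c_b(i-j),\qquad w^c\in\bigoplus_b\mathbb C^{D_b}.$$
We call $c$ the frequency. Summing over $j$ gives
$$\chi_s^\top\,\omega\,(\chi_u\otimes g)=m\;\hat w^{s+u}(s)\cdot g\qquad(g\in\mathbb C^L).\tag{2}$$
So $\omega$ is a stress if and only if, for every $c$,
$$w^c\in W\quad\text{and}\quad\hat w^c(c-u)\cdot\gamma_u=0\ \text{ for all }u\in T\text{ with }c-u\notin S.\tag{3}$$
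Let $\kappa(c)=|T\cap(c-S)|$. There are $r-\kappa(c)$ equations on $W$ in (3). By Lemma 2.6, the stresses of frequency $c$ form a space of dimension $\max(0,e_c)$, where
$$e_c=N-r+\kappa(c),\qquad\sum_ce_c=m(N-r)+r^2=e.$$

*Step 1: the dimension.* Take $T=\{\lfloor am/r\rfloor:0\le a<r\}$. For an integer $z$, the number of elements of $T$ among the residues $z,\dots,z+r-1$ is the number of integers $a$ with $z\le am/r<z+r$. It is therefore $\lfloor r^2/m\rfloor$ or $\lceil r^2/m\rceil$.

Thus the integers $e_c$ differ by at most one, and no two have opposite signs. It follows that $\dim\mathcal S=\max(0,e)$. By (1), $\dim\mathcal K=\max(0,-e)$, which is the least possible value. Lemma 2.5(a) gives part 1, and finiteness for $e\geq0$.

*Step 2: uniqueness for $e>0$.* Keep the same $(U,V)$, so that $\mathcal K=0$, and fix $c$ with $e_c\ge1$. Then (3) has at most $N-1$ equations. By (2), a stress of frequency $c$ has rank $|\{s:\hat w^c(s)\ne0\}|$.

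Suppose first that at least two $N_b$ are positive. For any $s\notin S$, Lemma 2.6 allows us to add an independent equation at $s$. So some solution of (3) has $\hat w^c(s)\ne0$. A generic solution has this property for all $s\notin S$, and Lemma 2.5(b) applies.

Otherwise exactly one $N_b$ is positive. All stresses are supported in that block, and we regard them as $(m\times m)$-matrices. Let $\omega_0\ne0$ be a stress of frequency $c$, and let $X$ be the zero set of $\hat w_b^c$. By $(\ast)$, $|X|<|D_b|$. The left and right kernels of $\omega_0$ are
$$K_1=\operatorname{span}\{\chi_s:s\in X\},\qquad K_2=\operatorname{span}\{\chi_u:u\in c-X\}.$$
They contain, respectively, the spans of $U$ and of the $b$-th block $V_b$ of $V$. Both spans have dimension $r$.

Every bilinear form on $K_1\times K_2$ is the restriction of a matrix supported on the observed part of the block. Indeed, by (2), this prescribes at most $|X|$ values of each $\hat w^{c'}_b$, at distinct points, which $(\ast)$ permits.

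Choose complements of $K_1$ and $K_2$. Write such matrices $\omega$ near $\omega_0$ in block form, with $\omega_{11}$ the restriction to $K_1\times K_2$. The block $\omega_{22}$ is invertible. The Schur complement map
$$\omega\mapsto\omega_{11}-\omega_{12}\omega_{22}^{-1}\omega_{21}$$
has derivative $\omega\mapsto\omega_{11}$ at $\omega_0$, so it is a submersion there. Let $B$ be a form on $K_1\times K_2$ whose kernels are the spans of $U$ and $V_b$. Then there are $\omega_\varepsilon\to\omega_0$ with Schur complement $\varepsilon B$.

For small $\varepsilon\neq0$, the matrix $\omega_\varepsilon$ has rank $m-r$, and its kernels have bases $U_\varepsilon\to U$ and $V_{b,\varepsilon}\to V_b$. Leave the other blocks of $V$ unchanged. We obtain a pair near $(U,V)$, hence still with $\mathcal K=0$, that carries the stress $\omega_\varepsilon$. Again Lemma 2.5(b) applies.

*Step 3: non-uniqueness for $e=0$.* Now all $e_c$ in Step 1 vanish, so $\kappa$ is constant. Comparing $\kappa(c)$ with $\kappa(c-1)$ shows that $T+r=T$. Translate $T$ so that $0\in T$ and $1\notin T$, and build $V$ from
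$$T'=(T\setminus\{0\})\cup\{1\}.$$
For $T'$ we have $e_0=-1$, $e_r=1$, and $e_c=0$ otherwise. So $\mathcal S$ is spanned by one stress $\omega$, of frequency $r$.

The $N-1$ equations (3) for $w^r$ do not involve $\gamma_1$, since $r-1\in S$. None of them is at the point $r\notin S$, since $0\notin T'$. Hence $w^r$ can be chosen independently of $\gamma_1$, and Lemma 2.6 gives $\hat w^r(r)\ne0$.

To find the flex, let $T_1=\{u\in T:-u\notin S\}$. This subset of $T'$ has $N$ elements and contains $-r$. By Lemma 2.6, the functionals $\hat w_b(s)$ for $s\in S$, $b\in[L]$, and $\hat w(-u)\cdot\gamma_u$ for $u\in T_1$, form a basis of the dual of $\bigoplus_b\mathbb C^{D_b}$. So there is a unique identity in $w$
$$\sum_{u\in T_1\cup\{1\}}\alpha_u\,\hat w(-u)\cdot\gamma_u+\sum_{s\in S}\hat w(s)\cdot\beta_s=0,\qquad\alpha_1=1.\tag{4}$$
The other coefficients $\alpha_u\in\mathbb C$ and $\beta_s\in\mathbb C^L$ depend linearly on $\gamma_1$. Identity (4) says that
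$$Z=\sum_{u\in T_1\cup\{1\}}\alpha_u\,\chi_{-u}(\chi_u\otimes\gamma_u)^\top+\sum_{s\in S}\chi_s(\chi_{-s}\otimes\beta_s)^\top$$
vanishes on $E$. The characters on the left of the terms are distinct, so $Z\ne0$. Thus $Z$ is a flex, where $\dot U$ has the columns $\alpha_u\chi_{-u}$ (and otherwise zero), and $\dot V$ has the columns $\chi_{-s}\otimes\beta_s$. By (2), the entry of $\dot U^\top\omega\dot V$ at $(u,s)=(-r,0)$ is
$$m\,\alpha_{-r}\;\hat w^r(r)\cdot\beta_0.\tag{5}$$

To study the coefficients in (4), specialize the $\gamma_u$, $u\in T_1$, to unit vectors, using the $b$-th exactly $N_b$ times. If $\gamma_1$ is the $b$-th unit vector, then (4) is a relation among $|D_b|+1$ values of $\hat w_b$ at distinct points. By $(\ast)$, all its coefficients are nonzero. So $\gamma_1\mapsto\beta_0$ is an invertible diagonal map, and $\gamma_1\mapsto\alpha_{-r}$ is nonzero.

Invertibility and non-vanishing persist for generic $\gamma_u$, $u\ne1$. Since $\hat w^r(r)\neq0$ does not depend on $\gamma_1$, the number (5) is nonzero for generic $\gamma_1$. Lemma 2.5(c) finishes the proof. □

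### 2.3. Dense Masks - an Entropy Problem

We may assume $F\ne\emptyset$, so that $1\le x<k$ and $1\le y<\ell$. Let $F_j$ be the set of rows missing in column $j$, and let $x_j=|F_j|$.

We use the dual description of stresses, as in (Bernstein et al., 2020; Brakensiek et al., 2026). Choose $P\in\mathbb C^{m\times k}$ and $Q\in\mathbb C^{n\times\ell}$ of full rank with $P^\top U=0$ and $Q^\top V=0$. Denote their rows by $p_i^\top$ and $q_j^\top$. The stresses are the matrices $P\Theta Q^\top$, where $\Theta\in\mathbb C^{k\times\ell}$ satisfies
$$p_i^\top\Theta q_j=0\quad\text{for all }(i,j)\in F.\tag{6}$$
By (1), $\mathcal K=0$ if and only if the tensors $p_i\otimes q_j$, $(i,j)\in F$, are independent.

We shall fix $\Theta$ and count dimensions, as (Schofield, 1992) does for generic homomorphisms of quiver representations. The count imitates the entropy method of (Kahn, 2001), and was suggested by the inequality of (Sah et al., 2020). The next lemma is Shearer's inequality (Chung et al., 1986), with transcendence degree in place of entropy.

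**Lemma 2.8.** *Let $\mathcal P\subseteq(\mathbb C^k)^m$ be an irreducible variety. For $I\subseteq[m]$, let $\delta(I)$ be the codimension of its projection to $(\mathbb C^k)^I$. Then $\sum_j\delta(F_j)\le y\,\delta([m])$.*

*Proof.* In the function field of $\mathcal P$, let $k-\delta_i$ be the transcendence degree of $p_i$ over $\mathbb C(p_1,\dots,p_{i-1})$. Then $\delta_i\ge0$ and $\sum_i\delta_i=\delta([m])$. The transcendence degree over a smaller field is at least as large, so $\delta(I)\le\sum_{i\in I}\delta_i$. Each $i$ lies in at most $y$ of the sets $F_j$. □

**Proposition 2.9.** *Let the mask be $r$-dense, and let $\sigma$ be the dimension of the solution space of (6) for generic $(P,Q)$. If $\sigma>0$, then $\sigma=e$, and a generic solution has rank $\min(k,\ell)$.*

*Proof.* Increasing $y$ to a real number if necessary, write $x=\alpha k$ and $y=\beta\ell$, with $\alpha,\beta>0$ and $\alpha+\beta=1$. Let $\rho\ge1$ be the rank of a generic solution. Transposition exchanges $(k,\alpha)$ with $(\ell,\beta)$, so we may assume
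$$\beta(\ell-\rho)\ge\alpha(k-\rho).\tag{7}$$

Over the open set of $(P,Q)$ where the solution space has dimension $\sigma$, the triples $(P,Q,\Theta)$ form a vector bundle. Its open part $\mathcal X$ where $\operatorname{rank}\Theta=\rho$ is irreducible of dimension $mk+n\ell+\sigma$. The group $GL_k\times GL_\ell$ acts on $\mathcal X$ by $(Pg^{-1},Qh^{-1},g\Theta h^\top)$, and it is transitive on matrices of rank $\rho$. So the fiber over $\Theta_0=\left(\begin{smallmatrix}I_\rho&0\\0&0\end{smallmatrix}\right)$ has an irreducible component $\mathcal W$ whose translates are dense in $\mathcal X$. In the space of all $(P,Q)$,
$$\operatorname{codim}\mathcal W=\rho(k+\ell-\rho)-\sigma.$$

Let $\mathcal P$ be the closure of the projection of $\mathcal W$ to the $P$-coordinates. Its $GL_k$-translates are dense in $\mathbb C^{m\times k}$. The identity component of the stabilizer of $\Theta_0$ preserves $\mathcal W$. It projects onto the subgroup of $GL_k$ that preserves the column space of $\Theta_0$. This subgroup has codimension $\rho(k-\rho)$ and preserves $\mathcal P$. Therefore
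$$\operatorname{codim}\mathcal P=\rho(k-\rho)-v\quad\text{for some }v\ge0.$$

For generic $P\in\mathcal P$, let $h_j$ be the rank of the submatrix on the rows $F_j$ and the first $\rho$ columns. Given $P$, the equations (6) for $\Theta_0$ impose $h_j$ independent conditions on $q_j$. So $\operatorname{codim}\mathcal W\ge\operatorname{codim}\mathcal P+\sum_jh_j$, that is,
$$\sum_jh_j\le\rho\ell+v-\sigma.\tag{8}$$
The $(x_j\times\rho)$-matrices of rank at most $h_j$ have codimension $(x_j-h_j)(\rho-h_j)$. Hence Lemma 2.8 gives
$$\beta\ell\,\big(\rho(k-\rho)-v\big)\ge\sum_j(x_j-h_j)(\rho-h_j).\tag{9}$$

Put $\theta=\rho/k$ and $\lambda=\beta\rho+\alpha(k-\rho)>0$. The convex function $\phi(\eta)=(1-\eta)(\rho-x\eta)$ has $\phi(\theta)=\beta\rho(1-\theta)$ and $\phi'(\theta)=-\lambda$. Since $h_j\le x_j\le x$, we get for $x_j>0$
$$(x_j-h_j)(\rho-h_j)\ge x_j\,\phi(h_j/x_j)\ge\beta\rho(1-\theta)x_j-\lambda(h_j-\theta x_j).$$
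Sum this over $j$, using $\sum_jx_j=k\ell-e$ and (8). The right side of (9) is then at least
$$\beta\ell\rho(k-\rho)-\beta\rho(1-\theta)e-\lambda(v-\sigma+\theta e).$$
Consequently,
$$(\beta\ell-\lambda)v+\lambda(\sigma-\theta e)\le\beta\rho(1-\theta)e.$$
The first term is nonnegative by (7). If $e\le0$, the left side would be positive and the right side would not, so $e>0$. Dropping the first term and rearranging gives
$$\lambda(\sigma-e)+\frac{\alpha(k-\rho)^2}{k}\,e\le0.$$
By (1), $\sigma\ge e$. Hence $\sigma=e$ and $\rho=k$. □

Together with $\sigma\ge e$, this shows that $\sigma=\max(0,e)$. By (1) and Lemma 2.5(a), the completions have dimension $\max(0,-e)$. If $e>0$, Lemma 2.5(b) applies to the mask or to its transpose, as every row and column has more than $r$ observed entries. Only the non-uniqueness in part 2 remains.

### 2.4. Dense Masks without Excess - a Birational Problem

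If $e=0$, a generically injective masking would be birational. We exclude this by comparing canonical classes. This is the Noether-Fano method, used for the Waring problem in (Mella, 2006).

The required bound on singularities comes from the inequality of (Finner, 1992). It states that if the $p_i$ are independent random variables, $f_j\ge0$ depends only on $(p_i)_{i\in F_j}$, and each $i$ lies in at most $y$ sets $F_j$, then
$$\mathbb E\prod_jf_j\le\prod_j(\mathbb Ef_j^{\,y})^{1/y}.$$

**Lemma 2.10.** *Let $\psi_j(P)$ be the sum of the squared moduli of the $(x_j\times x_j)$-minors of $P$ in the rows $F_j$, with $\psi_j=1$ if $x_j=0$. For $0<\tau<k-x+1$, each $\psi_j^{-\tau}$ and the product $\prod_j\psi_j^{-\tau/y}$ are locally integrable on $\mathbb C^{m\times k}$.*

*Proof.* Let $P$ be standard complex Gaussian. The function $\psi_j$ is a Gram determinant. By Gram-Schmidt orthogonalization, it is a product of independent Gamma variables with shapes $k,k-1,\dots,k-x_j+1$. So $\mathbb E\psi_j^{-\tau}<\infty$. Now apply Finner's inequality to $f_j=\psi_j^{-\tau/y}$. □

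**Proposition 2.11.** *The masking of an $r$-dense mask with $e=0$ is not generically injective.*

*Proof.* Transposing if necessary, assume $k\le\ell$. Let $G$ be the Grassmannian of $r$-planes in $\mathbb C^m$, with tautological bundle $\mathcal U$, quotient bundle $\mathcal Q$ and Plücker class $H$. Then $c_1(\mathcal Q)=H$ and $K_G=-mH$.

Put $E_j=[m]\setminus F_j$. Let $I_j$ be the ideal sheaf of maximal minors of $\mathcal U\to\mathcal O^{E_j}$. It is also the ideal of maximal minors of $\mathcal O^{F_j}\to\mathcal Q$, since both equal that of $\mathcal U\oplus\mathcal O^{F_j}\to\mathcal O^m$.

By resolution of singularities, there is a birational morphism $\tilde G\to G$, with $\tilde G$ smooth and projective, under which each $I_j$ becomes the ideal of an effective divisor $B_j$. Omitting pullbacks from the notation, write
$$B=\sum_jB_j,\qquad K_{\tilde G}=-mH+R,$$
where $R\ge0$ is the divisor of the Jacobian determinant.

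*Step 1: $\ell H-B$ is linearly equivalent to an effective divisor.* Regard $p_i$ as the section of $\mathcal Q$ given by the $i$-th unit vector, and fix a generic $Q$. The map $\mathcal O^F\to\mathcal Q\otimes\mathbb C^\ell$ with columns $p_i\otimes q_j$ is between bundles of equal rank. Its determinant is a section of $\mathcal O(\ell H)$, and it is nonzero by Proposition 2.9.

The maximal minors of the columns belonging to a fixed $j$ lie in $I_j$. By Laplace expansion, the determinant lies locally in $\prod_jI_j$. So its divisor on $\tilde G$ contains $B$.

*Step 2: $R\ge(k/\ell)B$.* Let $\Gamma$ be a prime divisor with coefficient $\mu\ge1$ in $B$ and coefficient $a$ in $R$. The full rank matrices $P$ form a locally trivial bundle over $G$ via $P\mapsto\ker P^\top$. On this bundle, the minors defining $\psi_j$ generate $I_j$. By Fubini's theorem, Lemma 2.10 therefore holds on $G$, with $\psi_j$ replaced by the sum of the squared moduli of local generators of $I_j$.

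Pull the integrals back to a general point of $\Gamma$, with local equation $z=0$. The product in the lemma shows that $|z|^{2a-2\tau\mu/y}$ is locally integrable. A single $j$ with $\Gamma\subseteq B_j$ shows the same for $|z|^{2a-2\tau}$. Letting $\tau\to k-x+1$, we find
$$a+1\ge(k-x+1)\max(1,\mu/y).$$
Hence $a\ge(k-x)\mu/y\ge k\mu/\ell$, where the last inequality is $r$-density.

By Steps 1 and 2, a positive multiple of
$$\Delta=(\ell-k)H+R-B=\frac{\ell-k}{\ell}(\ell H-B)+\Big(R-\frac k\ell B\Big)$$
is linearly equivalent to an effective divisor.

*Step 3: the contradiction.* On $\tilde G$, the rational map sending an $r$-plane to its projection to $\mathbb C^{E_j}$ becomes a morphism. It defines a subbundle $\mathcal U_j\subseteq\mathcal O^{E_j}$ of rank $r$, with $c_1(\mathcal U_j)=-H+B_j$.

Let $X$ be the bundle of lines in $\mathcal E=\bigoplus_j\mathcal U_j\subseteq\mathcal O^E$. Let $f:X\to\mathbb P(\mathbb C^E)$ be the natural morphism, and $\xi$ the pullback of the hyperplane class. Since $n-m=\ell-k$,
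$$K_X=K_{\tilde G}-c_1(\mathcal E)-rn\,\xi=\Delta-rn\,\xi.$$

A generic point of $\mathcal E$ is an $r$-plane together with $n$ vectors spanning it, that is, a matrix of rank $r$. Under this identification, the map $\mathcal E\to\mathbb C^E$ is $\Omega$. Suppose $\Omega$ is generically injective. As $e=0$, the morphism $f$ is then birational. It is therefore an isomorphism over the complement of a set of codimension at least two.

A general line avoids this set and lifts to a curve $C$ with $\xi\cdot C=1$ and $K_X\cdot C=-|E|=-rn-rk$. Thus
$$\Delta\cdot C=-rk<0.$$
But $C$ passes through a general point of $X$. It is therefore not contained in the pullback of the effective divisor found above, and $\Delta\cdot C\ge0$. This is a contradiction. □

The proof of Theorem 2.3 is complete.

### 2.5. An Extended Closure

Theorem 2.3 can also be applied inside an arbitrary mask. Call a submatrix with more than $r$ rows and columns *fillable* if one of the following holds:

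- It has size $(r+1)\times(r+1)$ and one missing entry.
- Its mask, or the transpose, contains a mask of the same size that satisfies part 3 of Theorem 2.3.

**Proposition 2.12.** *If the full mask can be reached by repeatedly declaring all entries of a fillable submatrix observed, then $\Omega$ is generically injective.*

*Proof.* Each of the finitely many submatrices of a generic $A$ is generic. By induction, every completion agrees with $A$ on all entries declared observed. For the first rule this follows from the vanishing of the determinant, and for the second from Theorem 2.3. □

The first rule alone is $r$-closability. We make no claim about the cost of finding fillable submatrices.

## 3. Examples

The following examples are deduced from the results above and involve no computation.

**Example 3.1.** Let $q$ be a prime power such that $m=q^2+q+1$ is prime. The incidence matrix of the projective plane over $\mathbb F_q$ is a cyclic mask with $q+1$ entries per row and column. By Theorem 2.3, it identifies generic matrices of rank $r$ exactly when $2r\le q+1$. For instance, $D=\{0,1,3,9\}\subseteq\mathbb Z_{13}$ identifies generic matrices of rank 2.

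These masks contain no fully observed $(2\times2)$-submatrix. So for $r\ge2$ the $r$-closure adds nothing, and Proposition 2.12 is a strict extension. Their connectivity is at most $q+1$, which at the largest identifiable rank is at most $2r+1$.

**Example 3.2.** For composite $m$, some restriction on the sets $D_b$ is needed. The mask with $m=6$ and $D=\{0,2,4\}$ has excess 7 in rank 1. It is disconnected, and so it is not generically finite.

**Example 3.3.** The constant 1 in the definition of $r$-density cannot be increased. Let $r\ge2$ and $k=\ell=2t$ with $t\geq3$. Let $F$ consist of two $((t+1)\times(t+1))$-blocks on disjoint rows and columns. Then
$$\frac xk+\frac y\ell=1+\frac1t,\qquad e=2(t^2-2t-1)>0.$$
The spans of the $p_i$ in the two blocks share a vector $p\ne0$, and those of the $q_j$ share a vector $q\ne0$. So $p\otimes q$ is spanned by the tensors of either block. Hence $\mathcal K\ne0$ generically, and there are infinitely many completions.

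## 4. Conclusion

For cyclic masks and for $r$-dense masks, the identifiability problem of Király and Tomioka has an exact answer in every rank. Their first two necessary conditions give finitely many completions, and exactly one more entry in the count is needed for uniqueness. The cyclic case gives explicit masks of every density that identify all ranks allowed by this count, and it settles the conjecture of Bernstein, Blekherman and Sinn.

We have not characterized uniqueness for all masks, and Examples 3.2 and 3.3 show that counting alone cannot do so. Circulant masks of composite order, where subgroups create further obstructions, are a natural next case.
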